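\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Bb}{\mathbf B}
\newcommand{\Cb}{\mathbf C}
\newcommand{\Gb}{\mathbf G}
\newcommand{\Ub}{\mathbf U}
\newcommand{\Vb}{\mathbf V}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\eb}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
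\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\Err}{\mathrm{Err}}

\title{Near-Minimax Block Elimination for Nonstationary Bandits\\ with Latent Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandits in which $p$-dimensional actions drive a hidden linear system with decay rate $\rho$, and the reward is bilinear in the action and the hidden state.
Let $H=1/(1-\rho)$ be the effective memory.
The best known regret against the optimal open-loop sequence, due to Hwang, Choi, Ann and Oh, is $\Ot\big((p^2H+p^{3/2}H^{5/4})\sqrt T\big)$.
We improve this bound and determine the optimal exponents.
Under the same assumptions, an elimination algorithm on blocks of doubling length has regret $\Ot(p^{3/2}H\sqrt T)$ on every compact action set.
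Conversely, for every $\varepsilon>0$ and $p\ge4$, every policy has worst-case regret $\Omega_\varepsilon(p^{3/2}H^{1-\varepsilon}\sqrt T)$ on the hypercube once $T$ exceeds a polynomial in $pH$.
To our knowledge, this is the first lower bound for the model.
We also show that the rate drops to $\widetilde\Theta(\sqrt{HT})$ on the one-dimensional hypercube, and when the action and latent dimensions are both fixed.
\end{abstract}

\section{Introduction}
A recommendation or a treatment often changes the person who receives it, and so changes the value of later decisions.
Choi et al.~\cite{choi} model this effect by a hidden linear system whose input is the learner's action and whose state enters the reward bilinearly.
The learner sees only scalar rewards and competes with the best action sequence fixed in advance.
Besides the horizon $T$, the size of the problem is described by the action dimension $p$ and the effective memory $H=1/(1-\rho)$, where $\rho$ is the rate at which the system forgets.

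Choi et al.\ obtained regret $\Ot(T^{2/3})$ by exploring first and then committing.
Hwang et al.~\cite{hwang} reached the rate $\sqrt T$.
They truncate the memory at $m=\Ot(H)$ lags, regard the result as a linear bandit with $d=p^2m$ parameters, and choose blocks of actions optimistically.
With the noise level and the reward range treated as constants, their main theorem gives
\begin{equation}\label{eq:old}
\Ot\Big(\big(p^2H+p^{3/2}H^{5/4}\big)\sqrt T\Big).
\end{equation}
The first term is the rate $d\sqrt T$ of a generic linear bandit, and the second comes from block boundaries.
Here, however, the features are tensor products of actions, and consecutive features share most of their actions.
It is therefore unclear whether either term is needed.
\begin{center}
\textit{How does the minimax regret depend on the action dimension and on the memory?}
\end{center}

We show that the exponents of $p$ and $H$ are $3/2$ and $1$. Our contributions are the following.
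\begin{itemize}
\item We give a block elimination algorithm with regret $\Ot(\sigma p^{3/2}H\sqrt T+Rp^2H^2)$, where $\sigma$ is the noise level and $R$ the reward range (Theorem~\ref{thm:upper}).
In the convention of \eqref{eq:old}, its regret is $\Ot(p^{3/2}H\sqrt T)$ for every $T$.
This saves a factor $\sqrt p$ over the first term and $H^{1/4}$ over the second.

\item We prove a lower bound $\Omega_\varepsilon(\sigma p^{3/2}H^{1-\varepsilon}\sqrt T)$ for every $p\ge4$ (Theorem~\ref{thm:lower}).
It holds on the normalized hypercube, the action set of \cite{choi}.
The main ingredient is a binary code that a time-invariant system can enforce and can decode at many different delays.

\item We identify two cases in which memory costs only $\sqrt H$: the one-dimensional hypercube, and systems with fixed action and latent dimensions (Theorem~\ref{thm:sqrt}).
Both come with a matching lower bound.
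\end{itemize}

\subsection{Related Work}
\paragraph{Bandits with memory.}
Blocks with a warm-up segment were used for linear bandits with finite memory by Clerici et al.~\cite{clerici}, and Ann et al.~\cite{ann} sharpened the analysis to a $\sqrt T$ rate.
Hwang et al.~\cite{hwang} extended the method to latent dynamics, and theirs is the closest work to ours.
We take from it the truncation, the lifted features, the warm-up and the treatment of process noise.

Liu and Jia~\cite{liu} study linear bandits with an arbitrary known finite-memory map.
They show that rarely switching optimism makes the boundary cost additive, and they obtain a leading term $\sigma d\sqrt T$ that is optimal for their class.
With $d=p^2m$, this term is still $\sigma p^2H\sqrt T$.
Our boundary cost is also additive, and our leading term is smaller by $\sqrt p$.
In particular, their lower bound does not transfer to the present model.

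\paragraph{Bilinear bandits and elimination.}
For bilinear bandits without memory, Jang et al.~\cite{jang} obtained regret $\Ot(\sqrt{d_1d_2(d_1+d_2)T})$ by covering the two action sets and running a finite-armed linear bandit algorithm.
Our saving of $\sqrt p$ uses their observation that the actions have less entropy than the parameters.
It does not apply directly to blocks, whose entropy grows with their length, so we apply it to short windows inside blocks.
Phased elimination is standard \cite[Chapter 22]{ls}.
Choosing the samples of a phase greedily by variance follows Li and Scarlett~\cite{li}, and the accompanying determinant argument is that of \cite{abbasi}.
Controlling an estimated filter frequency by frequency, as in Theorem~\ref{thm:sqrt}(a), is familiar from system identification \cite{tu}.

\paragraph{Tools for the lower bound.}
Our construction combines several classical devices: Prony's annihilating filters, tensor powers, squared penalties for linear constraints on bits (see \cite{lucas}), and Sidon sets built from a parabola \cite{erdos}.
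The final testing step is Assouad's method, as used for linear bandits in \cite[Chapter 24]{ls}.

\section{Preliminaries}
\paragraph{Notations.}
The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|\xb\|_{\Vb}^2=\xb^\top\Vb\xb$.
For finite action sequences, $|\Ub|$ is the length and $\Ub\Ub'$ the concatenation.
The notation $\Ot$ hides factors polylogarithmic in $T$ and the problem parameters.

\paragraph{Problem setup.}
The setting is that of \cite{hwang}.
In round $t=1,\dots,T$, where $T\ge2$, the learner plays $\ub_t\in\Ucal\subset\RR^p$ and observes only $r_t$, where
\[
\xb_{t+1}=\Ab\xb_t+\Bb\ub_t+\wb_t,\qquad r_t=\ub_t^\top\Cb\xb_t+z_t,\qquad \xb_1=0\in\RR^n .
\]
The matrices $\Ab,\Bb,\Cb$ are unknown.
With $\Gb_h=\Cb\Ab^h\Bb$ and $\ub_t=0$ for $t\le0$, the mean reward and the benchmark are
\[
\mu_t=\sum_{s\ge1}\ub_t^\top\Gb_{s-1}\ub_{t-s},\qquad
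\opt_T=\max_{\ub_{1:T}\in\Ucal^T}\sum_{t=1}^T\mu_t .
\]
The pseudo-regret and the actual expected regret of a policy are
\[
\mathcal R_T^{\rm pseudo}=\opt_T-\sum_{t=1}^T\mu_t,\qquad
\Reg_T=\opt_T-\EE\sum_{t=1}^T r_t .
\]

\paragraph{Assumptions.}
We keep the three assumptions of \cite{hwang}.

\begin{assumption}[Action set]\label{a:1}
$\Ucal$ is a nonempty compact subset of the Euclidean unit ball.
\end{assumption}

\begin{assumption}[Stability]\label{a:2}
There are $\rho\in(0,1)$ and $M_\rho\ge1$ with $\|\Ab^h\|\le M_\rho\rho^h$ for every $h\ge0$.
\end{assumption}

\begin{assumption}[Noise]\label{a:3}
For some filtration $(\mathcal F_t)$, the action $\ub_t$ is $\mathcal F_{t-1}$-measurable and $(z_t,\wb_t)$ is $\mathcal F_t$-measurable.
Given $\mathcal F_{t-1}$, the variables $z_t$ and $\wb_t$ are independent, centered and sub-Gaussian, with variance proxies $\sigma_z^2$ and $\Sigma_w$.
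\end{assumption}

Put $H=1/(1-\rho)$.
As in \cite{hwang}, the learner knows $\rho$ and bounds on the scales of the signal and the noise.
We take these to be positive numbers $\kappa,\sigma$ with
\begin{equation}\label{eq:scales}
M_\rho\|\Bb\|\|\Cb\|\le\kappa,\qquad
\sigma_z^2+\lambda_{\max}(\Sigma_w)\|\Cb\|^2M_\rho^2H^2\le\sigma^2 .
\end{equation}
Let $R=\kappa H$. Then $\|\Gb_h\|\le\kappa\rho^h$ and $|\mu_t|\le R$.
When \eqref{eq:scales} holds with equality, $\sigma$ and $R$ are the quantities $\sigma_{\mathcal B}$ and $R_m$ of \cite{hwang}.
A \emph{$(\rho,\kappa,\sigma)$-instance} is a system that satisfies Assumptions~\ref{a:2} and~\ref{a:3} and \eqref{eq:scales}.

\section{Main Results}
\subsection{Cyclic Approximation over a Dictionary}
Blocks of one fixed length must be long to keep boundary losses small, and short to allow frequent updates.
We avoid this trade-off by building long blocks from shorter ones already known to be good.

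\paragraph{Finite-memory approximation.}
Fix $\delta\in(0,1/2]$ and set
\[
m=\lceil H\log(pT/\delta)\rceil,\qquad d=p^2m,\qquad \Gamma=mR,\qquad T_0=m\lceil T/m\rceil .
\]
Since $\rho^m\le\delta/(pT)$, the truncated reward $\bar\mu_t=\sum_{s=1}^m\ub_t^\top\Gb_{s-1}\ub_{t-s}$ satisfies
\begin{equation}\label{eq:trunc}
|\mu_t-\bar\mu_t|\le R\rho^m\le R/T .
\end{equation}
For a finite sequence $\Ub$, let $F(\Ub)$ be the sum of its truncated rewards when it is played from round $1$.

\paragraph{Dictionaries and blocks.}
A \emph{dictionary} is a finite set $\Dcal\subset\Ucal^m$, whose elements we call \emph{words}.
A \emph{block} is a concatenation of words, and $\Dcal^j$ is the set of blocks of $j$ words.
The dictionary is \emph{admissible} if
\[
\max_{\Ub\in\Dcal^{T_0/m}}F(\Ub)\ \ge\ \max_{\Ub\in\Ucal^{T_0}}F(\Ub)-\Gamma .
\]
For a block $\Ub=(\vb_1,\dots,\vb_L)$, read indices modulo $L$ and define
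\[
\phi_j(\Ub)=(\vb_{j-s}\otimes\vb_j)_{s=1}^m\in\RR^d,\qquad
\bar r(\Ub)=\sum_{j=1}^L\langle\phi_j(\Ub),\theta^*\rangle,\qquad
\Sigma(\Ub)=\sum_{j=1}^L\phi_j(\Ub)\phi_j(\Ub)^\top,
\]
where $\theta^*=(\operatorname{vec}\Gb_{s-1})_{s=1}^m$.
To \emph{execute} $\Ub$ is to play its last word as a warm-up and then to play $\Ub$.
The $L$ rounds after the warm-up are \emph{informative}.
Their truncated rewards are exactly $\langle\phi_j(\Ub),\theta^*\rangle$, $j=1,\dots,L$.

\begin{proposition}[Cyclic approximation at all scales]\label{prop:cyc}
For every dictionary there is $g\in[-R,R]$ such that $\gap(\Ub):=|\Ub|g-\bar r(\Ub)$ has the following properties.
\begin{enumerate}
\item[(i)] Every block satisfies $F(\Ub)\le|\Ub|g+\Gamma$ and $\gap(\Ub)\ge-2\Gamma$.
\item[(ii)] Any two blocks satisfy $\gap(\Ub\Ub')\le\gap(\Ub)+\gap(\Ub')+4\Gamma$.
\item[(iii)] For every $j\ge1$ there is $\Ub^*\in\Dcal^j$ such that every block formed by consecutive words of $\Ub^*$ has gap at most $6\Gamma$.
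\end{enumerate}
\end{proposition}

\paragraph{Discussion of Proposition~\ref{prop:cyc}.}
None of the errors grows with the block length.
By (iii), discarding poor short blocks never removes a piece of $\Ub^*$.
By (ii), joining two good blocks gives a good block.
The search can therefore proceed by repeated doubling.

\subsection{Algorithm: Block Elimination with Doubling}
The confidence width depends on one more property of the dictionary.
Call $Q$ a \emph{test size} for $\Dcal$ if, for each $k$ with $2^km\le T$, there is a deterministic set $\Psi_k\subset\RR^d$ with $|\Psi_k|\le Q$ such that
\begin{equation}\label{eq:cone}
\text{for every $\Ub\in\Dcal^{2^k}$, $\Sigma(\Ub)$ is a nonnegative combination of }\{\psi\psi^\top:\psi\in\Psi_k\}.
\end{equation}
The value $Q=m|\Dcal|^2$ is always a test size.
Indeed, $\phi_j(\Ub)$ is determined by $j\bmod m$, the word containing position $j$, and the cyclically preceding word.
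Set
\[
\lambda=\frac1{pT},\qquad J=\lceil d\log_2(1+T^2)\rceil,\qquad
\alpha=1+\sqrt{2\log\frac{4TQ}{\delta}},\qquad \beta=\sigma\alpha+\frac{2R}{\sqrt T}.
\]

\begin{algorithm}[ht]
\caption{Block Elimination with Doubling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $T,\delta,\rho,\kappa,\sigma$, a dictionary $\Dcal$ and a test size $Q$. Set $\Acal_0=\Dcal$.
\For{phase $k=0,1,2,\dots$, stopping after round $T$}
\State Set $L_k=2^km$ and $\Vb_{k,0}=\lambda\mathbf I_d$.
\For{$i=1,\dots,J$}
\State Choose $\Ub_{k,i}\in\arg\max_{\Ub\in\Acal_k}\tr\big(\Vb_{k,i-1}^{-1}\Sigma(\Ub)\big)$ and set $\Vb_{k,i}=\Vb_{k,i-1}+\Sigma(\Ub_{k,i})$.
\EndFor
\State Execute $\Ub_{k,1},\dots,\Ub_{k,J}$. Let $r_{k,i,j}$ be the $j$th informative reward of $\Ub_{k,i}$.
\State Set $\hat\theta_k=\Vb_{k,J}^{-1}\sum_{i,j}\phi_j(\Ub_{k,i})\,r_{k,i,j}$ and $\hat r_k(\Ub)=\sum_j\langle\phi_j(\Ub),\hat\theta_k\rangle$.
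\State Keep $\mathcal S_k=\{\Ub\in\Acal_k:\hat r_k(\Ub)\ge\max_{\Acal_k}\hat r_k-2\beta\sqrt{L_k}-8\Gamma\}$.
\State Set $\Acal_{k+1}=\{\Ub\Ub':\Ub,\Ub'\in\mathcal S_k\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, ties are broken by a fixed rule.
Phase $k$ has the deterministic length $J(m+L_k)$, and all of its actions are chosen before it starts.

\begin{remark}[Computation]
The algorithm maximizes exactly over finite sets that may be exponentially large.
The guarantee of \cite{hwang} also assumes an exact maximization oracle, though a different one.
Our results are statistical, and we make no claim about running time.
\end{remark}

\subsection{Regret Bounds}
\begin{lemma}[Pseudo-regret of Algorithm~\ref{alg}]\label{lem:pseudo}
Let Assumptions~\ref{a:1}--\ref{a:3} and \eqref{eq:scales} hold, and let $\Dcal$ be admissible with test size $Q$.
With probability at least $1-\delta$,
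\[
\mathcal R_T^{\rm pseudo}\le B_T(\delta):=28\,\sigma\alpha\sqrt{JT}+100\,RmJ\log_2(2T).
\]
\end{lemma}

\begin{theorem}[Actual expected regret of Algorithm~\ref{alg}]\label{thm:upper}
Under the conditions of Lemma~\ref{lem:pseudo},
\begin{equation}\label{eq:actual}
\Reg_T\le B_T(\delta)+2\delta RT+\sigma\sqrt{pH}\,\log_2(2T).
\end{equation}
In particular, take $\delta=1/T$, $\Dcal=\mathcal N^m$ for a smallest $\frac1{2T}$-net $\mathcal N\subseteq\Ucal$, and $Q=m|\Dcal|^2$. Then
\[
\Reg_T=\mathcal O\Big(\sigma p^{3/2}H\sqrt T\,\log^2(pT)+Rp^2H^2\log^4(pT)\Big),
\]
and also $\Reg_T=\Ot\big((\sigma p^{3/2}+Rp)H\sqrt T\big)$ for every $T\ge2$.
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:upper}.}
With the scales restored and logarithms ignored, the explicit bound of \cite{hwang} contains the terms $\sigma p^2H\sqrt T$ and $Rp^{3/2}H^{5/4}\sqrt T$.
Theorem~\ref{thm:upper} divides the first by $\sqrt p$.
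It replaces the second by a term that is polylogarithmic in $T$ and is never more than $\Ot(RpH\sqrt T)$.
The next theorem shows that the remaining exponents cannot be lowered.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property.
Let $p\ge4$, $\rho\in[1/2,1)$ and $\kappa,\sigma>0$, and let $\Ucal$ be $p^{-1/2}\{-1,1\}^p$ or $p^{-1/2}[-1,1]^p$.
If $T\ge(pH)^{C_\varepsilon}\max\{1,\sigma^2/\kappa^2\}$, then for every policy there is a $(\rho,\kappa,\sigma)$-instance on which
\[
\Reg_T=\EE\,\mathcal R_T^{\rm pseudo}\ \ge\ c_\varepsilon\,\sigma\,p^{3/2}H^{1-\varepsilon}\sqrt T .
\]
The instance has $M_\rho=1$, latent dimension at most $C_\varepsilon pH$, Gaussian reward noise and no process noise.
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:lower}.}
Take $\sigma=R=1$ and let $T$ be a large power of $pH$.
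The theorem then excludes every guarantee $\Ot(p^aH^b\sqrt T+\operatorname{poly}(p,H))$ with $a<3/2$ or $b<1$, whatever the value of the other exponent.
The exponent of $H$ does not follow from counting parameters.
For $p=1$ there are still about $H$ unknown coefficients and $2^H$ possible histories, yet the rate is smaller.

\begin{theorem}[When memory costs only $\sqrt H$]\label{thm:sqrt}
Let Assumptions~\ref{a:1}--\ref{a:3} and \eqref{eq:scales} hold.
\begin{enumerate}
\item[(a)] If $p=1$ and $\{-1,1\}\subseteq\Ucal$, then Algorithm~\ref{alg} with suitable inputs has $\Reg_T=\Ot(\sigma\sqrt{HT}+RH^2)$.
\item[(b)] If $n$ and $M_\rho$ are known, then Algorithm~\ref{alg} with suitable inputs has $\Reg_T=\Ot\big(\sigma p\sqrt{n(n+p)HT}+Rp^2H^2\big)$.
\item[(c)] If $\Ucal$ contains $\pm\eb$ for a unit vector $\eb$, and $T\ge\max\{2H,\sigma^2/\kappa^2\}$, then every policy has $\Reg_T\ge\sigma\sqrt{HT}/192$ on some $(\rho,\kappa,\sigma)$-instance with $n=2$ and $M_\rho=1$.
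\end{enumerate}
\end{theorem}

\subsection{Regret Analysis}
Lemma~\ref{lem:pseudo} rests on Proposition~\ref{prop:cyc} and on three lemmas proved in Appendix~\ref{app:upper}.
We call a phase \emph{complete} if it ends by round $T$.

\paragraph{Reward decomposition.}
For a round $t$ in a phase that starts at round $t_0+1$, unrolling the dynamics gives $r_t=\mu_t+\epsilon_t+\zeta_t$, where
\[
\epsilon_t=z_t+\sum_{i=t_0+1}^{t-1}\ub_t^\top\Cb\Ab^{t-1-i}\wb_i,\qquad
\zeta_t=\ub_t^\top\sum_{i=1}^{t_0}\Cb\Ab^{t-1-i}\wb_i .
\]
This is the decomposition of \cite{hwang}, applied to a whole phase. The next lemma follows their arguments.

\begin{lemma}[Noise in one phase]\label{lem:noise}
For $\mathcal F_{t_0}$-measurable weights $\xi=(\xi_t)$ on the rounds of the phase, $\sum_t\xi_t\epsilon_t$ is centered and sub-Gaussian given $\mathcal F_{t_0}$, with variance proxy $\sigma^2\|\xi\|^2$.
Moreover, $\EE\zeta_t^2\le p\sigma^2H^{-1}\rho^{2(t-1-t_0)}$.
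\end{lemma}

\paragraph{Design and confidence bound.}
The greedy design controls the sum of the per-round variances along every active block.

\begin{lemma}[Design]\label{lem:design}
In every complete phase, $\tr(\Vb_{k,J}^{-1}\Sigma(\Ub))\le1$ for all $\Ub\in\Acal_k$.
\end{lemma}

A union bound over active blocks would cost a factor that grows with $L_k$, and a confidence ellipsoid would cost $\sqrt d=p\sqrt m$.
By \eqref{eq:cone}, it is enough to control the estimation error along the vectors of $\Psi_k$.
This costs $\sqrt{\log Q}$, which is $\Ot(\sqrt{pm})$ for the dictionary of Theorem~\ref{thm:upper}.

\begin{lemma}[Confidence bound]\label{lem:conf}
With probability at least $1-\delta$, $|\hat r_k(\Ub)-\bar r(\Ub)|\le\beta\sqrt{L_k}$ for every complete phase $k$ and every $\Ub\in\Acal_k$.
\end{lemma}

\subsection{Lower-Bound Analysis}
To force regret nearly linear in $H$, we need the learner to make nearly $H$ binary decisions in every $H$ rounds, each of which affects the reward in nearly $H$ rounds.
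Time invariance is the obstacle: a filter that reads a given bit now will read a different bit one round later.
We overcome it with a code for which one filter returns the same message bit at many delays.

\begin{lemma}[A code readable at many delays]\label{lem:code}
For each integer $k\ge2$ there is $C_k$ such that the following holds for every $\ell\ge1$, with $D=k^\ell$.
There exist
\begin{itemize}
\item a length $N\le C_k(8k)^\ell$ and a set $S\subseteq\{0,\dots,N-1\}$ with $|S|=D$,
\item integers $\mathsf h_a,\mathsf J_c$ and reals $f_j(a)$, for $0\le a<N$, $1\le c<N$ and $1\le j\le D$, all of magnitude at most $C_k^\ell$,
\item gains $\gamma_{j,s}\in[1,e^\ell]$, for $1\le j\le D$ and $s\in S$,
\end{itemize}
with these two properties.
\begin{enumerate}
\item[(i)] The energy $E(v)=\sum_a\mathsf h_av_a+\sum_{a<a'}\mathsf J_{a'-a}v_av_{a'}$ is nonnegative on $\{0,1\}^N$, and its zeros can be listed as $v^\xi$, $\xi\in\{0,1\}^D$.
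\item[(ii)] With $v_a^\xi=0$ for $a\ge N$, we have $\sum_af_j(a)\,v^\xi_{s+a}=\gamma_{j,s}\,\xi_j$ for all $j$, all $\xi$ and all $s\in S$.
\end{enumerate}
\end{lemma}

The pair interactions in (i) depend only on the lag, so a linear system can charge the learner $E(v)$.
The hard instance uses such known charges to impose a schedule of frames of length $P=3N=O_k(H)$.
In each frame, the learner writes a codeword on each of $q\asymp p$ coordinates.
It then opens one of $q$ gates, in rotation, at the delays in $S$.
Each triple of a gate, a coordinate and a message bit carries an unknown reward sign.
There are $q^2D$ signs, and each matters in about $TD/(qP)$ rounds.
Up to the gains, the regret is therefore of order $\sigma q^2D\sqrt{TD/(qP)}$, which gives the claimed rate for large $k$.

Opening a gate at other delays can be far more informative, but only by a factor polynomial in $pH$.
A policy with $\sqrt T$ regret cannot leave the schedule often enough to benefit.
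Appendix~\ref{app:lower} gives the full proof.

\section{Conclusion}
For long polynomial horizons and $p\ge4$, the minimax regret of bandits with latent linear dynamics lies between $\Omega_\varepsilon(\sigma p^{3/2}H^{1-\varepsilon}\sqrt T)$ and $\Ot(\sigma p^{3/2}H\sqrt T)$.
This fixes the exponents of $p$, $H$ and $T$, but several questions remain.
We have not removed the factor $H^\varepsilon$, and the degree $C_\varepsilon$ of the required horizon grows as $\varepsilon\to0$.
The lower bound spends the whole noise budget on reward noise, so it does not decide whether process noise must enter $\sigma$ as it does in \eqref{eq:scales}.
The exponent of $H$ for $p\in\{2,3\}$, and the rate on the Euclidean ball, are also left open.

\appendix

\section{Proof of Proposition~\ref{prop:cyc}}
Placing a history in front of a sequence changes only its first $m$ truncated rewards, each by at most $R$. Hence
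\begin{equation}\label{eq:glue}
|F(\Ub\Ub')-F(\Ub)-F(\Ub')|\le\Gamma,\qquad |\bar r(\Ub)-F(\Ub)|\le\Gamma .
\end{equation}
Let $F_j^*=\max_{\Dcal^j}F$.
By \eqref{eq:glue}, the sequence $F^*_j+\Gamma$ is subadditive and the sequence $F^*_j-\Gamma$ is superadditive.
By Lemma~\ref{lem:aux}(a), $F_j^*/j$ has a limit, which we call $mg$, and
\[
\sup_j\frac{F_j^*-\Gamma}{j}=mg=\inf_j\frac{F_j^*+\Gamma}{j}.
\]
Thus $|F_j^*-jmg|\le\Gamma$. Also $|g|\le R$, since $|F_j^*|\le jmR$.
Together with \eqref{eq:glue}, this proves (i).
Part (ii) follows by using the first inequality of \eqref{eq:glue} once and the second three times.

For (iii), let $\Ub^*$ attain $F_j^*$ and write $\Ub^*=\Ub'\Ub\Ub''$, where the outer blocks may be empty.
By \eqref{eq:glue} and (i),
\[
|\Ub^*|g-\Gamma\le F(\Ub^*)\le F(\Ub)+(|\Ub'|+|\Ub''|)g+4\Gamma .
\]
So $F(\Ub)\ge|\Ub|g-5\Gamma$, and $\gap(\Ub)\le6\Gamma$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
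\subsection{Proof of Lemma~\ref{lem:noise}}
The actions of the phase are $\mathcal F_{t_0}$-measurable. We have
\[
\sum_t\xi_t\epsilon_t=\sum_{i>t_0}(\xi_iz_i+\mathbf b_i^\top\wb_i),\qquad
\mathbf b_i=\sum_{t>i}\xi_t(\Cb\Ab^{t-1-i})^\top\ub_t,
\]
and each $\mathbf b_i$ is $\mathcal F_{t_0}$-measurable.
Since $\|\mathbf b_i\|\le\|\Cb\|M_\rho\sum_{t>i}|\xi_t|\rho^{t-1-i}$, Young's convolution inequality gives $\sum_i\|\mathbf b_i\|^2\le\|\Cb\|^2M_\rho^2H^2\|\xi\|^2$.
Applying Assumption~\ref{a:3} one round at a time, starting from the last, gives the variance proxy
$\sigma_z^2\|\xi\|^2+\lambda_{\max}(\Sigma_w)\sum_i\|\mathbf b_i\|^2\le\sigma^2\|\xi\|^2$.

Next, $|\zeta_t|\le\|\sum_{i\le t_0}\Cb\Ab^{t-1-i}\wb_i\|$.
The $\wb_i$ are martingale differences with conditional covariance at most $\Sigma_w$, and $\Cb\Ab^h$ has rank at most $p$. Therefore
\[
\EE\zeta_t^2\le p\,\lambda_{\max}(\Sigma_w)\|\Cb\|^2M_\rho^2\,\frac{\rho^{2(t-1-t_0)}}{1-\rho^2}\le\frac{p\sigma^2}{H}\rho^{2(t-1-t_0)} .
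\]
\qed

\subsection{Proof of Lemma~\ref{lem:design}}
Suppose that some $\Ub\in\Acal_k$ violates the bound.
Since $\Vb_{k,i-1}\preceq\Vb_{k,J}$, the greedy rule gives $\tr(\Vb_{k,i-1}^{-1}\Sigma(\Ub_{k,i}))>1$ for every $i$.
The inequality $\det(\mathbf I+\mathbf M)\ge1+\tr\mathbf M$ for $\mathbf M\succeq0$ then shows that each step more than doubles the determinant.
Hence $\det\Vb_{k,J}>2^J\lambda^d$.

On the other hand, the phase has at most $T$ features, each of squared norm at most $m$.
By the arithmetic--geometric mean inequality,
\[
\det\Vb_{k,J}\le(\lambda+Tm/d)^d\le\lambda^d(1+T^2)^d\le2^J\lambda^d ,
\]
a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}
Fix a complete phase $k$ that starts at round $t_0+1$.
Let $\Phi$ be the matrix whose columns are the features of its informative rounds, so that $\Vb:=\Vb_{k,J}=\lambda\mathbf I+\Phi\Phi^\top$.
Let $\epsilon$, $\zeta$ and $\eta$ be the vectors with entries $\epsilon_t$, $\zeta_t$ and $\mu_t-\bar\mu_t$ over these rounds.
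Put $\eb=\hat\theta_k-\theta^*$.

For $\psi\in\Psi_k$, the vector $\xi=\Phi^\top\Vb^{-1}\psi$ is $\mathcal F_{t_0}$-measurable and satisfies $\|\xi\|\le\|\psi\|_{\Vb^{-1}}$. Moreover,
\[
\langle\psi,\eb\rangle=\xi^\top\epsilon+\xi^\top\zeta+\xi^\top\eta-\lambda\psi^\top\Vb^{-1}\theta^* .
\]
We bound the four terms in order.
\begin{itemize}
\item By Lemma~\ref{lem:noise}, $|\xi^\top\epsilon|\le\sigma(\alpha-1)\|\xi\|$ except with probability $\delta/(2TQ)$.
\item Informative rounds have $t\ge t_0+m+1$, so Lemma~\ref{lem:noise} gives $\EE\|\zeta\|^2\le p\sigma^2\rho^{2m}\le\sigma^2\delta/(2T)$.
By Markov's inequality, $\|\zeta\|\le\sigma$ except with probability $\delta/(2T)$. This event does not depend on $\psi$.
\item By \eqref{eq:trunc}, $\|\eta\|\le R/\sqrt T$.
\item Since $\|\theta^*\|^2\le pR^2$, the last term has magnitude at most $\sqrt\lambda\,\|\theta^*\|\|\psi\|_{\Vb^{-1}}\le(R/\sqrt T)\|\psi\|_{\Vb^{-1}}$.
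\end{itemize}
There are at most $T$ complete phases.
So with probability at least $1-\delta$, we have $|\langle\psi,\eb\rangle|\le\beta\|\psi\|_{\Vb^{-1}}$ in all of them and for all $\psi\in\Psi_k$.

On this event, take $\Ub\in\Acal_k$ and write $\Sigma(\Ub)=\sum_\psi a_\psi\psi\psi^\top$ with $a_\psi\ge0$. By Lemma~\ref{lem:design},
\[
\eb^\top\Sigma(\Ub)\eb=\sum_\psi a_\psi\langle\psi,\eb\rangle^2\le\beta^2\tr\big(\Vb^{-1}\Sigma(\Ub)\big)\le\beta^2 .
\]
Cauchy--Schwarz now gives $|\sum_j\langle\phi_j(\Ub),\eb\rangle|\le\beta\sqrt{L_k}$. \qed

\subsection{Proof of Lemma~\ref{lem:pseudo}}
Let $K$ be the phase that contains round $T$.
If $K\ge1$, then $2^K\le JL_{K-1}\le T$. Hence $K+1\le\log_2(2T)$ in all cases.
We work on the event of Lemma~\ref{lem:conf}.

\paragraph{Active blocks have small gaps.}
Take $\Ub^*\in\Dcal^{2^K}$ from Proposition~\ref{prop:cyc}(iii), and cut it into consecutive pieces of length $L_k$.
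We show by induction that all these pieces lie in $\Acal_k$, for every $k\le K$.
This is clear for $k=0$.
Suppose that it holds for some $k<K$.
By parts (i) and (iii) of the proposition, the value $\bar r$ of each piece is within $8\Gamma$ of $\max_{\Acal_k}\bar r$.
By Lemma~\ref{lem:conf}, each piece therefore lies in $\mathcal S_k$, and so the pieces of length $L_{k+1}$ lie in $\Acal_{k+1}$.

For $k<K$, comparing any $\Ub\in\mathcal S_k$ with one of the pieces gives $\gap(\Ub)\le4\beta\sqrt{L_k}+14\Gamma$.
By Proposition~\ref{prop:cyc}(ii),
\[
\gap(\Ub)\le8\beta\sqrt{L_k}+32\Gamma\qquad\text{for all }\Ub\in\Acal_{k+1}.
\]
Blocks in $\Acal_0$ have gap at most $2\Gamma$.

\paragraph{Summing over phases.}
Let $\ub_{1:T'}$ be the sequence planned through the end of phase $K$.
It is a concatenation of words, so $T'\ge T_0$.
Each warm-up earns at least $mg-2\Gamma$ in truncated reward. Therefore
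\[
T'g-F(\ub_{1:T'})\le34(K+1)J\Gamma+8\beta J\sum_{k<K}\sqrt{L_k}\le34(K+1)J\Gamma+28\beta\sqrt{JT},
\]
where we used $\sum_{k<K}\sqrt{L_k}\le\sqrt{T/J}/(1-2^{-1/2})$.

\paragraph{Returning to horizon $T$.}
By \eqref{eq:trunc}, the bound $T_0-T<m$, admissibility and Proposition~\ref{prop:cyc}(i),
\[
\opt_T\le\max_{\Ucal^{T_0}}F+2\Gamma\le T_0g+4\Gamma .
\]
Similarly, using \eqref{eq:glue} and applying Proposition~\ref{prop:cyc}(i) to $\ub_{T_0+1:T'}$,
\[
\sum_{t\le T}\mu_t\ge F(\ub_{1:T_0})-2\Gamma\ge F(\ub_{1:T'})-(T'-T_0)g-4\Gamma .
\]
Combining the last three displays gives
\[
\mathcal R_T^{\rm pseudo}\le28\sigma\alpha\sqrt{JT}+56R\sqrt J+34(K+1)J\Gamma+8\Gamma\le B_T(\delta).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The pseudo-regret never exceeds $2RT$.
By Lemma~\ref{lem:pseudo}, its expectation is at most $\min\{B_T(\delta)+2\delta RT,\,2RT\}$.
By Lemma~\ref{lem:noise}, $\EE\epsilon_t=0$, and the sum of $\EE|\zeta_t|$ over one phase is at most $\sigma\sqrt{p/H}\cdot H=\sigma\sqrt{pH}$.
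There are at most $\log_2(2T)$ phases, so
\[
\Reg_T\le\min\{B_T(\delta)+2\delta RT,\,2RT\}+\sigma\sqrt{pH}\log_2(2T).
\]
This implies \eqref{eq:actual}.

By Lemma~\ref{lem:aux}(b), $|\mathcal N|\le(1+4T)^p$.
Rounding all actions to $\mathcal N$ changes each truncated reward by at most $R/T$.
Since $T_0\le mT$, the dictionary $\mathcal N^m$ is admissible.
With $\delta=1/T$ we have
\[
m=\mathcal O(H\log(pT)),\qquad \alpha=\mathcal O\big(\sqrt{pm\log T}\big),\qquad J=\mathcal O(p^2m\log T).
\]
These give the first rate. The second follows from $\min\{Rp^2H^2,RT\}\le RpH\sqrt T$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
This appendix does not use the notation of the algorithm, and some letters are reused.

\subsection{Proof of Lemma~\ref{lem:code}}
\paragraph{Step 1: sums of slowly varying exponentials.}
For $0\le j<k$, let $\lambda_j=1+j/k^2$.
Let $\Lambda_j(z)=\sum_{x=0}^{k-1}\Lambda_{j,x}z^x$ be the polynomial with $\Lambda_j(\lambda_{j'})=\one\{j=j'\}$.
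For $0\le x,j<2k$, define
\[
W(x,j)=k^{4k}\lambda_j^x\quad(j<k),\qquad W(x,j)=0\quad(j\ge k).
\]
These are integers in $[0,8k^{4k}]$.

Let $\mathcal Y=\{0,\dots,2k-1\}^\ell$ and $\mathcal Y_0=\{0,\dots,k-1\}^\ell$, and identify $\{1,\dots,D\}$ with $\mathcal Y_0$.
Write $y^{i\to j}$ for $y$ with its $i$th coordinate replaced by $j$.
Given $\xi\in\{0,1\}^{\mathcal Y_0}$, let $X_0$ equal $\xi$ on $\mathcal Y_0$ and $0$ elsewhere on $\mathcal Y$, and put
\begin{equation}\label{eq:rec}
X_i(y)=\sum_{j=0}^{2k-1}W(y_i,j)\,X_{i-1}(y^{i\to j}),\qquad 1\le i\le\ell,\quad y\in\mathcal Y .
\end{equation}
Then $X_\ell(y)=k^{4k\ell}\sum_{j\in\mathcal Y_0}\xi_j\prod_i\lambda_{j_i}^{y_i}$.
For $j,y\in\mathcal Y_0$, the interpolation property gives
\begin{equation}\label{eq:read}
k^{-4k\ell}\sum_{y'\in\mathcal Y_0}\Big(\prod_i\Lambda_{j_i,y'_i}\Big)X_\ell(y+y')
=\sum_{j'\in\mathcal Y_0}\xi_{j'}\prod_i\lambda_{j'_i}^{y_i}\Lambda_{j_i}(\lambda_{j'_i})
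=\xi_j\prod_i\lambda_{j_i}^{y_i}.
\end{equation}
The last product lies in $[1,e^\ell]$, because $(1+1/k)^k\le e$.

\paragraph{Step 2: an energy on bits.}
Every $X_i(y)$ is an integer in $[0,(8k^{4k+1})^\ell]$, so it can be written with $\bar b=O_k(\ell)$ binary digits.
Introduce a bit variable $v_{i,y,b}$ for each $1\le i\le\ell$, $y\in\mathcal Y$ and $0\le b<\bar b$.
At level $i=0$, introduce only the variables with $y\in\mathcal Y_0$ and $b=0$.
From now on, $X_i(y)$ denotes $\sum_b2^bv_{i,y,b}$, with absent variables equal to zero. Define
\[
E_0=\sum_{i=1}^\ell\sum_{y\in\mathcal Y}\Big(X_i(y)-\sum_jW(y_i,j)X_{i-1}(y^{i\to j})\Big)^2 .
\]
This is nonnegative, and it vanishes exactly on the solutions of \eqref{eq:rec}.
There is one such assignment for each $\xi$.

Using $v^2=v$, expand $E_0$ into linear terms and products of two distinct bits.
All coefficients are integers, and there is no constant term.
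Write $y\sim_iy'$ if $y$ and $y'$ agree outside coordinate $i$.
For $i'\le i$, the coefficient of $v_{i,y,b}\,v_{i',y',b'}$ is $2^{b+b'+1}$ times
\[
\begin{cases}
\one\{i\ge1,\ y=y'\}+\one\{i<\ell,\ y\sim_{i+1}y'\}\,(W^\top W)(y_{i+1},y'_{i+1}) & \text{if } i'=i,\\
-\one\{y\sim_iy'\}\,W(y_i,y_i') & \text{if } i'=i-1,\\
0&\text{otherwise.}
\end{cases}
\]
Define the \emph{type} of $v_{i,y,b}$ to be $(i,b,y_i,y_{i+1})$, with $y_0=y_{\ell+1}=0$.
The formula shows two facts.
\begin{enumerate}
\item[(T1)] The coefficient of a pair of bits depends only on their two types and on $y-y'$.
\item[(T2)] Distinct bits of the same type have coefficient zero.
Indeed, they have $y\ne y'$ and $y_{i+1}=y'_{i+1}$, so both indicators in the first case vanish.
\end{enumerate}

\paragraph{Step 3: placing the bits on a line.}
Number the types by $\iota\in\{0,\dots,w-1\}$, where $w=O_k(\ell^2)$.
For every $\iota$ and every $y\in\mathcal Y$, set
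\[
s(y)=4w^3\sum_{i=1}^\ell y_i(4k)^{i-1},\qquad \pos(\iota,y)=\iota+2w\iota^2+s(y).
\]
These positions are smaller than $N:=4w^3(4k)^\ell=O_k((8k)^\ell)$.

The difference $\pos(\iota,y)-\pos(\iota',y')$ has digits $\iota-\iota'$, $\iota^2-\iota'^2$, $y_1-y_1',\dots,y_\ell-y'_\ell$ in the mixed radix $2w,2w^2,4k,\dots,4k$.
Each digit has magnitude less than half its radix, so the difference determines all the digits.
In particular, $\pos$ is injective.
If $\iota\ne\iota'$, the first two digits also determine $\iota$ and $\iota'$.

Place each bit $v_{i,y,b}$ at $\pos(\iota,y)$, where $\iota$ is its type, and call the other positions \emph{unused}.
By (T1) and (T2), the coefficient of a pair of used positions $a<a'$ depends only on $a'-a$.
Call it $\mathsf J_{a'-a}$, and set $\mathsf J_c=0$ for lags that do not occur.
For a used position $a$, let $\mathsf h_a$ be its linear coefficient in $E_0$.
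For an unused position, let $\mathsf h_a=1+2\sum_c|\mathsf J_c|$.

The pairs containing any one position have total absolute weight at most $2\sum_c|\mathsf J_c|$.
Hence $E(v)$ is at least $E_0$ plus the number of unused positions set to $1$, and it equals $E_0$ when that number is zero.
This proves (i).

\paragraph{Step 4: the filters.}
Let $S=\{s(y):y\in\mathcal Y_0\}$.
For each $y'\in\mathcal Y_0$ and each type $\iota$ with level $\ell$ and digit index $b$, put
\[
f_j(\pos(\iota,y'))=2^bk^{-4k\ell}\prod_i\Lambda_{j_i,y_i'},
\]
and let $f_j$ vanish elsewhere.
For $y\in\mathcal Y_0$ we have $s(y)+\pos(\iota,y')=\pos(\iota,y+y')$.
For given $b$, exactly one of the positions $\pos(\iota,y+y')$ with such a type is used, and it holds $v_{\ell,y+y',b}$.
The others hold $0$ in $v^\xi$.
So $\sum_af_j(a)v^\xi_{s(y)+a}$ is the left side of \eqref{eq:read}, which proves (ii).

Finally, $2^{\bar b}$, $N$ and $\prod_i|\Lambda_{j_i,y_i'}|$ are at most $e^{O_k(\ell)}$.
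The same therefore holds for all the coefficients. \qed

\subsection{Construction of the Hard Instances}
Choose $k$, depending only on $\varepsilon$, so large that $k^{3/2}/e\ge(8k)^{3/2-\varepsilon}$.
Apply Lemma~\ref{lem:code} with $\ell=\lceil\log H/\log(8k)\rceil$, which is at least $1$ because $H\ge2$.
Put $P=3N$ and $q=\lfloor(p-1)/3\rfloor$. Then
\begin{equation}\label{eq:sizes}
q\ge p/6,\qquad P\le24kC_kH,\qquad D^{3/2}e^{-\ell}\ge H^{3/2-\varepsilon}.
\end{equation}
Call a quantity \emph{polynomial} if its magnitude is at most $(pH)^C$, with $C$ depending only on $\varepsilon$.
All the quantities in Lemma~\ref{lem:code} are polynomial. We may assume $T\ge4P$.

\paragraph{Actions as bits.}
Until Appendix~\ref{app:test}, all actions are vertices of the cube.
Number the coordinates from $0$ and let $o_t=\sqrt p\,u_{t,0}\in\{-1,1\}$.
Coordinates $1,\dots,3q$ carry the bits $\one\{u_{t,a}\ne u_{t,0}\}$.
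We name these bits \emph{markers} $c_t^i$, \emph{gates} $g_t^i$ and \emph{data} $v_t^l$, with $i,l\in\mathbb Z/q\mathbb Z$.
The product of $o_t$ and such a bit is $\sqrt p\,(u_{t,0}-u_{t,a})/2$, a linear function of $\ub_t$.

The intended schedule has one marker every $P$ rounds, with labels $i$ in cyclic order.
A marker with label $i$ at round $\tau$ allows data in rounds $[\tau+N,\tau+2N)$, and opens gate $i$ in rounds $\tau+2N+S$.
To express this, put
\[
c_t=\sum_ic_t^i,\qquad \mathsf n_t=\sum_{s=0}^{P-1}c_{t-s},\qquad
\hat g_t^i=\sum_{s\in S}c^i_{t-2N-s},\qquad \hat v_t=\sum_{a=0}^{N-1}c_{t-N-a}.
\]
For $t>2P$, define four \emph{checks}:
\begin{align*}
\chi_t^1&=1-o_to_{t-1}, &
\chi_t^2&=\sum_i\big(c_t^{i+1}+c_{t-P}^i-2c_t^{i+1}c_{t-P}^i\big),\\
\chi_t^3&=(1-\mathsf n_t)(1-\mathsf n_{t-P}), &
\chi_t^4&=\sum_i\big(g_t^i+\hat g_t^i-2g_t^i\hat g_t^i\big)+\sum_lv_t^l(1-\hat v_t).
\end{align*}
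Define also the energy density and, for each of the $q^2D$ triples $\alpha=(i,l,j)$, a signal:
\[
e_t=\sum_lv_t^l\Big(\sum_{a=0}^{N-1}\mathsf h_ac_{t-N-a}+\sum_{s=1}^{N-1}\mathsf J_sv^l_{t-s}\Big),\qquad
\psi_t^\alpha=g_t^i\sum_{a=0}^{N-1}f_j(a)\,v^l_{t-N+a}.
\]
In $\chi^2,\chi^3,\chi^4,e$ and $\psi^\alpha$, each nonconstant monomial is a single bit or a product of two bits from different rounds.
Multiply each single bit from round $t'$ by $o_{t'}o_{t'-1}$, and each product from rounds $t',t''$ by $o_{t'}o_{t''}$.
\emph{From now on, these symbols denote the signed versions.}
They agree with the displayed formulas whenever $o$ is constant on the rounds involved.

Every check is integer-valued.
Each check, $e_t$ and $\psi^\alpha_t$ is a constant plus a time-invariant sum of bilinear forms in pairs of actions from distinct rounds of $[t-2P,t]$.
Let $Z$ be a polynomial bound on all their magnitudes.
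The signals already have the form $\sum_{s\ge1}\ub_t^\top\mathbf K_s\ub_{t-s}$, which defines them for all $t\ge1$.

\paragraph{The rewards.}
Put $\Theta=2P(Z+1)+1$ and $\Theta'=2P(3PZ+1)$, and define the cost
\[
\mathcal C=\sum_{t=2P+1}^T\Big(\Theta'\sum_{a=1}^4\Theta^{4-a}\chi_t^a+e_t\Big).
\]
Form $\nu_t$ from the summand by dropping the constant and replacing each term $\ub_{t-s}^\top\mathbf K\ub_{t-s'}$, where $s<s'$, by $\ub_t^\top\mathbf K\ub_{t-(s'-s)}$.
For each term, the sums over $t$ before and after this shift differ in at most $2P$ summands.
Hence, for a constant $\mathcal C_0$ that does not depend on the actions,
\begin{equation}\label{eq:shift}
\sum_{t=1}^T\nu_t-\mathcal C-\mathcal C_0\quad\text{is polynomial.}
\end{equation}

For $\theta\in\{-1,1\}^{q^2D}$, and for $\eta,\Delta>0$ chosen below, instance $\theta$ has mean reward
\[
\mu_t=-\eta\,\nu_t+\Delta\sum_\alpha\theta_\alpha\psi_t^\alpha=:\sum_{s=1}^{2P}\ub_t^\top\Gb_{s-1}\ub_{t-s}.
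\]
Its reward noise is i.i.d.\ $N(0,\sigma^2)$, and it has no process noise.
To realize it, take the state space $(\RR^p)^{2P}$.
Let $\Ab$ be $\rho$ times the nilpotent block shift, let $\Bb$ be the inclusion of the first block, and let
\[
\Cb=[\Gb_0,\ \rho^{-1}\Gb_1,\ \dots,\ \rho^{-(2P-1)}\Gb_{2P-1}].
\]
Then $\Cb\Ab^h\Bb=\Gb_h$ for $h<2P$, and it vanishes for larger $h$.
Also $\|\Ab^h\|\le\rho^h$ and $\|\Bb\|=1$.
Since $\rho^{-H}\le4$ for $H\ge2$, \eqref{eq:sizes} gives $\rho^{-2P}=O_\varepsilon(1)$.
So $\|\Cb\|/(\eta+\Delta)$ is polynomial.

\subsection{The Cost of Leaving the Schedule}
Fix any sequence of vertices.

\begin{lemma}[Ordering of the checks]\label{lem:checks}
If $t>4P$ and $\chi^1,\dots,\chi^{a-1}$ vanish on $(t-2P,t]$, then $\chi_t^a\ge0$.
\end{lemma}
\begin{proof}
The case $a=1$ is clear.
If $\chi^1$ vanishes on $(t-2P,t]$, then $o$ is constant on $[t-2P,t]$.
The unsigned formulas then hold at round $t$, and also for $\chi^2$ on $(t-P,t]$.
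In particular, $\chi_t^2=\sum_i(c_t^{i+1}-c^i_{t-P})^2\ge0$.
If $\chi^2$ vanishes as well, then $\mathsf n_t=\mathsf n_{t-P}$, so $\chi_t^3=(1-\mathsf n_t)^2\ge0$.
If $\chi^3$ vanishes too, then $\mathsf n_t=1$.
Hence $\hat g_t^i,\hat v_t\in\{0,1\}$, and every summand of $\chi_t^4$ is nonnegative.
\end{proof}

Call round $t$ \emph{regular} if $t>4P$ and all four checks vanish on $(t-2P,t]$.
By the proof above, the unsigned formulas hold at a regular round, and
\[
\mathsf n_t=1,\qquad c_t^{i+1}=c_{t-P}^i,\qquad g_t^i=\hat g_t^i,\qquad v_t^l\le\hat v_t .
\]
A \emph{frame} is an interval $[\tau,\tau+P)\subseteq[1,T]$ of regular rounds with a marker at $\tau$.
For each $t$ in the frame, this marker is the only one in $(t-P,t]$.
Call its index $i$ the \emph{label} of the frame.
Inside the frame, the data vanish outside $[\tau+N,\tau+2N)$.
Gate $i$ is open exactly on $\tau+2N+S$, and the other gates are closed.
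With $v^l=(v^l_{\tau+N+a})_{0\le a<N}$, the sum of $e_t$ over the frame is therefore $\sum_lE(v^l)$.

Call the frame \emph{valid} if this sum is zero. Otherwise the sum is at least $1$.
In a valid frame, $v^l=v^{\xi^l}$ for some messages $\xi^l\in\{0,1\}^D$, and Lemma~\ref{lem:code}(ii) gives
\begin{equation}\label{eq:signal}
\psi_t^{(i',l,j)}=
\begin{cases}\gamma_{j,s}\,\xi_j^l&\text{if $i'=i$ and $t=\tau+2N+s$ with $s\in S$,}\\0&\text{otherwise.}\end{cases}
\end{equation}

Let $V\ge4P$ be the number of irregular rounds, let $I$ be the number of invalid frames, and put $Y=V+I$.
Let $n_i$ be the number of valid frames with label $i$, and put $\bar n=T/(qP)$.

\begin{lemma}[Counting frames]\label{lem:count}
At most $3PY$ rounds lie outside valid frames, and $|n_i-\bar n|\le4Y$ for every $i$.
Moreover, $\mathcal C\ge Y-\Pi_0$ for a polynomial $\Pi_0$.
\end{lemma}
\begin{proof}
There are at most $V$ maximal runs of regular rounds, since each is preceded by an irregular round.
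A run of length at least $P$ has exactly one marker in its first $P$ rounds.
That marker recurs every $P$ rounds with its label increased by one, and the run has no other markers.
So in every run, disjoint frames cover all but at most $2P$ rounds, and the counts of the different labels differ by at most one.

Thus at most $V+2PV\le3PV$ rounds lie outside frames.
The total number of frames lies in $[T/P-3V,T/P]$, and the number with a given label is within $4V$ of $\bar n$.
Removing the invalid frames gives the first two claims.

Let $V_a$ count the rounds $t\in(2P,T]$ with $\chi_t^a\ne0$.
By Lemma~\ref{lem:checks}, $\chi^a_t$ is negative in at most $2P(1+\sum_{b<a}V_b)$ rounds.
Since it is an integer of magnitude at most $Z$,
\[
\sum_t\chi_t^a\ge V_a-(\Theta-1)\Big(1+\sum_{b<a}V_b\Big).
\]
Multiply by $\Theta^{4-a}$ and sum over $a$. The identity $(\Theta-1)\sum_{a=b+1}^4\Theta^{4-a}=\Theta^{4-b}-1$ gives
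\[
\sum_t\sum_a\Theta^{4-a}\chi_t^a\ge\sum_aV_a-\Theta^4 .
\]
We also have $V\le4P+2P\sum_aV_a$ and $\sum_{t>2P}e_t\ge I-3PZV$. Therefore
\[
\mathcal C\ge(3PZ+1)(V-4P)-\Theta'\Theta^4+I-3PZV=Y-\Theta'(2+\Theta^4).\qedhere
\]
\end{proof}

For $\alpha=(i,l,j)$, let $\Err_\alpha$ be the number of valid frames with label $i$ in which $\xi_j^l\ne\one\{\theta_\alpha=1\}$.
Let $\bar\gamma_\alpha=\sum_{s\in S}\gamma_{j,s}\in[D,De^\ell]$.
By \eqref{eq:signal}, the valid frames contribute exactly $\bar\gamma_\alpha(n_i\one\{\theta_\alpha=1\}-\Err_\alpha)$ to $\sum_t\theta_\alpha\psi_t^\alpha$.
They contribute at most $n_iDe^{2\ell}$ to $\sum_t(\psi_t^\alpha)^2$.
By Lemma~\ref{lem:count}, there is therefore a polynomial $\Pi\ge1$ such that
\begin{gather}
\Big|\sum_{t,\alpha}\theta_\alpha\psi_t^\alpha-\sum_\alpha\bar\gamma_\alpha\big(\bar n\one\{\theta_\alpha=1\}-\Err_\alpha\big)\Big|\le\Pi Y,\label{eq:sum}\\
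\sum_t(\psi_t^\alpha)^2\le\bar nDe^{2\ell}+\Pi Y\qquad\text{for every }\alpha.\label{eq:sq}
\end{gather}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:test}
\paragraph{A pathwise regret bound.}
For each $\theta$, consider the reference sequence with $o_t\equiv1$ that follows the intended schedule from round $1$.
In periods with label $i$, it writes the messages $\xi_j^l=\one\{\theta_{(i,l,j)}=1\}$.
All its checks vanish and all its frames are valid.
So it has $Y=4P$, $\Err_\alpha=0$ for all $\alpha$, and $\mathcal C\le12P^2Z$.

Enlarge $\Pi$ so that it also bounds $12P^2Z$, $\Pi_0$, the magnitude of the quantity in \eqref{eq:shift}, and $\|\Cb\|/(\eta+\Delta)$.
It can be chosen independently of $T$, $\eta$, $\Delta$ and $\theta$. Now set
\[
\eta=\frac{\min\{\kappa,\sigma\}}{4\Pi},\qquad
\Delta=\frac{\sigma}{4e^\ell\sqrt{\bar nD}},\qquad
\mathcal L=\frac{q^2D^2\Delta\bar n}{32}=\frac{\sigma q^{3/2}D^{3/2}}{128\,e^\ell\sqrt P}\sqrt T .
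\]
Each of the inequalities
\begin{equation}\label{eq:largeT}
\Delta\le\frac{\eta}{4\Pi},\qquad \sigma\le\mathcal L,\qquad \frac{4\mathcal L}{\eta}\le\frac{\bar n}{32\Pi}
\end{equation}
holds once $\sqrt T$ exceeds a polynomial multiple of $\max\{1,\sigma/\kappa\}$.
So all three hold when $C_\varepsilon$ is large enough.
In particular, $\|\Cb\|\le2\Pi\eta\le\kappa$, and each $\theta$ gives a $(\rho,\kappa,\sigma)$-instance.

Compare any sequence of vertices with the reference sequence.
By \eqref{eq:shift} and Lemma~\ref{lem:count}, it loses at least $\eta(Y-4\Pi)$ on the term $-\eta\sum_t\nu_t$.
By \eqref{eq:sum} and $Y\ge4P$, it loses at least $\Delta D\sum_\alpha\Err_\alpha-2\Delta\Pi Y$ on the signal term.
Using \eqref{eq:largeT} and $4\eta\Pi\le\sigma$, we obtain
\begin{equation}\label{eq:path}
\opt_T-\sum_t\mu_t\ \ge\ \frac\eta2\,Y+\Delta D\sum_\alpha\Err_\alpha-\sigma .
\end{equation}

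\paragraph{The solid cube.}
If the policy plays points that are not vertices, attach to each $\ub_t$ a random vertex with conditional mean $\ub_t$.
These vertices are drawn independently across rounds, are hidden from the policy, and do not affect the rewards.
Compute frames, $Y$ and $\Err_\alpha$ from them.
Every monomial of $\mu_t$ and $\psi_t^\alpha$ involves two distinct rounds, so the true values of these functions are the conditional means of their values at the vertices.
Hence \eqref{eq:path} holds in expectation, and so does \eqref{eq:sq}, by Jensen's inequality.
Attaching the vertices does not change the divergence between two instances.
The rest of the proof uses only these facts.

\paragraph{Testing.}
Suppose that some policy has $\Reg_T<\mathcal L$ for every $\theta$.
By \eqref{eq:path} and \eqref{eq:largeT},
\[
\EE_\theta Y\le\frac{4\mathcal L}{\eta}\le\frac{\bar n}{32\Pi}\qquad\text{for every }\theta.
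\]
Let $\theta^+$ and $\theta^-$ differ only at $\alpha=(i,l,j)$, where they equal $+1$ and $-1$.
By Lemma~\ref{lem:aux}(c) and \eqref{eq:sq},
\[
\mathrm{KL}(\mathbb P_{\theta^+}\|\mathbb P_{\theta^-})=\frac{2\Delta^2}{\sigma^2}\,\EE_{\theta^+}\sum_t(\psi_t^\alpha)^2\le\frac{4\Delta^2\bar nDe^{2\ell}}{\sigma^2}=\frac14 .
\]
So the total variation distance is at most $1/2$.

Let $\mathcal E$ be the event that $\xi_j^l=1$ in at least half of the valid frames with label $i$.
We have $\Err_\alpha\ge n_i/2\ge\bar n/2-2Y$ on $\mathcal E$ under $\theta^-$, and on $\mathcal E^c$ under $\theta^+$.
Since $\mathbb P_{\theta^-}(\mathcal E)+\mathbb P_{\theta^+}(\mathcal E^c)\ge1/2$,
\[
\tfrac12\big(\EE_{\theta^+}\Err_\alpha+\EE_{\theta^-}\Err_\alpha\big)\ge\frac{\bar n}{8}-\frac{\bar n}{16}=\frac{\bar n}{16}.
\]
Averaging \eqref{eq:path} over uniform $\theta$ now shows that the mean regret is at least
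\[
\Delta D\cdot q^2D\cdot\frac{\bar n}{16}-\sigma=2\mathcal L-\sigma\ge\mathcal L,
\]
a contradiction.
So some $\theta$ has $\Reg_T\ge\mathcal L$.
By \eqref{eq:sizes}, $\mathcal L\ge c_\varepsilon\sigma p^{3/2}H^{1-\varepsilon}\sqrt T$, and the latent dimension is $2Pp=O_\varepsilon(pH)$. \qed

\section{Proof of Theorem~\ref{thm:sqrt}}
With $\delta=1/T$, inequality \eqref{eq:actual} gives $\Reg_T=\Ot(\sigma p\sqrt{HT\log(2Q)}+Rp^2H^2)$.
For (a) and (b), it therefore suffices to find an admissible dictionary with a small test size.

\paragraph{Part (a).}
The function $F$ is affine in each action, so $\Dcal=\{-1,1\}^m$ is admissible.
Let $\Ub=(v_1,\dots,v_L)$ be a block with unitary discrete Fourier transform $\hat v$.
For $x\in\RR^m$, the identity $v_j^2=1$ and Parseval's identity give
\[
x^\top\Sigma(\Ub)x=\sum_{j=1}^L\Big(\sum_{s=1}^mx_sv_{j-s}\Big)^2
=\sum_\omega|\hat v(\omega)|^2\Big[\Big(\sum_sx_s\cos\omega s\Big)^2+\Big(\sum_sx_s\sin\omega s\Big)^2\Big],
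\]
where $\omega$ ranges over the multiples of $2\pi/L$ in $[0,2\pi)$.
So \eqref{eq:cone} holds with the $2L$ vectors $(\cos\omega s)_{s=1}^m$ and $(\sin\omega s)_{s=1}^m$.
Hence $Q=2T$ is a test size.

\paragraph{Part (b).}
Let $\mathfrak S$ be the set of triples $(\Ab,\Bb,\Cb)$ of latent dimension $n$ that satisfy Assumption~\ref{a:2}, $\|\Bb\|\le1$ and $\|\Cb\|\le\kappa$.
After rescaling $\Bb$ and $\Cb$, the true matrices $\Gb_h$ come from a member of $\mathfrak S$.
Use the norm $\max\{\|\Ab\|,\|\Bb\|,\|\Cb\|/\kappa\}$, and put $\eta=1/(4m^2M_\rho^2T)$.
By Lemma~\ref{lem:aux}(b), $\mathfrak S$ contains an $\eta$-net of size at most $(1+2M_\rho/\eta)^{n^2+2np}$.
For each net point, choose a maximizer of its function $F$ over $\Ucal^{T_0}$, and put the $T_0/m$ words of that maximizer into $\Dcal$.
Then $Q=m|\Dcal|^2$ satisfies $\log Q=\Ot(n(n+p))$.

For two members of $\mathfrak S$ at distance at most $\eta$, telescoping gives $\|\Ab^h-\Ab'^h\|\le hM_\rho^2\eta$.
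Hence $\|\Gb_h-\Gb_h'\|\le2\kappa mM_\rho^2\eta$ for $h<m$.
Their functions $F$ thus differ on $\Ucal^{T_0}$ by at most $2\kappa m^2M_\rho^2\eta T_0\le\Gamma/2$.
The maximizer chosen for the net point nearest the true system therefore shows that $\Dcal$ is admissible.

\paragraph{Part (c).}
Put $\Delta=(\sigma/12)\sqrt{H/T}$, let $\mathbf O_\omega$ be the rotation of the plane by $\omega$, and let $\mathbf a=(1,0)^\top$.
Take $\Ab=\rho\mathbf O_\omega$, $\Bb=\mathbf O_\omega\mathbf a\eb^\top$ and $\Cb=(\Delta/H)\eb\mathbf a^\top$, with $N(0,\sigma^2)$ reward noise and no process noise.
Since $\Delta/H\le\kappa$, this is a $(\rho,\kappa,\sigma)$-instance.
With $v_t=\eb^\top\ub_t\in[-1,1]$, its mean reward is
\[
\mu_t^\omega=\frac\Delta H\,v_t\sum_{s\ge1}\rho^{s-1}\cos(\omega s)\,v_{t-s}\in[-\Delta,\Delta].
\]
Let $\omega$ be uniform on $[0,\pi]$.
For every fixed action sequence, orthogonality of the cosines gives $\EE_\omega\mu_t^\omega=0$ and $\EE_\omega(\mu_t^\omega)^2\le\Delta^2/(2H)$.

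Let $\mathbb Q$ be the law of the interaction when the rewards are pure noise, and let $\mathbb P_\omega$ be its law on instance $\omega$.
By Lemma~\ref{lem:aux}(c), $\EE_\omega\mathrm{KL}(\mathbb Q\|\mathbb P_\omega)\le\Delta^2T/(4H\sigma^2)=1/576$.
The average total variation distance is therefore at most $1/32$.
Under $\mathbb Q$, the average over $\omega$ of the expectation of $\sum_t\mu_t^\omega$ is zero.
So the learner's expected reward, averaged over $\omega$, is at most $2\Delta T/32=\Delta T/16$.

To bound the benchmark, draw a uniform phase $\varphi\in[0,2\pi)$, and then independent signs $v_t$ with means $\cos(\omega t+\varphi)$.
These satisfy $\EE v_tv_{t-s}=\frac12\cos\omega s$ for $1\le s<t$. Playing $\ub_t=v_t\eb$ shows that
\[
\EE_\omega\opt_T\ge\frac{\Delta}{4H}\sum_{t=1}^T\sum_{s=1}^{t-1}\rho^{s-1}\ge\frac\Delta4(T-H)\ge\frac{\Delta T}8 .
\]
Hence some $\omega$ has $\Reg_T\ge\Delta T/16=\sigma\sqrt{HT}/192$. \qed

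\section{Auxiliary Lemmas}
\begin{lemma}[Standard facts]\label{lem:aux}\leavevmode
\begin{enumerate}
\item[(a)] (Fekete's lemma.) If $a_{i+j}\le a_i+a_j$ for all $i,j\ge1$, then $a_j/j\to\inf_ja_j/j$.
\item[(b)] (Volumetric bound.) A subset of a ball of radius $M$ in a $b$-dimensional normed space contains an $\eta$-net of itself with at most $(1+2M/\eta)^b$ points.
\item[(c)] (Chain rule and Pinsker's inequality; see \cite[Chapters 14 and 15]{ls}.)
Suppose that, given the past and the current action, $r_t$ is $N(\mu_t,\sigma^2)$ under $\mathbb P$ and $N(\mu'_t,\sigma^2)$ under $\mathbb P'$, and that the same policy is used under both. Then
\[
\mathrm{KL}(\mathbb P\|\mathbb P')=\frac1{2\sigma^2}\,\EE_{\mathbb P}\sum_t(\mu_t-\mu_t')^2,\qquad
\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2}.
\]
\end{enumerate}
\end{lemma}

\end{document}
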